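# On randomly weighted sequential truncation: Tucker approximation of dense tensors with squared error factor $O(\sqrt r)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequentially truncated multilinear singular value decomposition (ST-MLSVD) of Vannieuwenhoven, Vandebril and Meerbergen approximates an order-$d$ tensor with a squared error at most $d$ times the optimum. We obtain a factor that is independent of the order and grows as the square root of the largest prescribed rank $r$. For every fixed $\varepsilon>0$, a randomized algorithm attains the factor $\min\{d,\,1+\varepsilon\sqrt r\}$ with probability at least $0.99$, on every real tensor and without enlarging any rank. In exact arithmetic, its cost is polynomial in the number of entries, with a degree that depends on $\varepsilon$. We also prove a trade-off between cost and accuracy. It yields an absolute constant factor at a cost exponential in $\sum_k r_k\ln(2r_k)$, where $(r_1,\ldots,r_d)$ is the prescribed rank. The algorithm repeats a sequential truncation with random weights, whose distribution is derived from a dimension-free inequality for partial traces. The constants are large, and the results are theoretical.

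**Key words.** tensor, Tucker decomposition, sequentially truncated multilinear singular value decomposition, quasi-optimality, randomized algorithm

**AMS subject classifications.** 15A69, 65F99, 65Y20, 68W20, 68W25

## 1. Introduction

We consider the approximation, at a prescribed multilinear rank $(r_1,\ldots,r_d)$, of a tensor $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ given by its $N=n_1\cdots n_d$ entries. Throughout, $n_k\ge2$, $1\le r_k\le n_k$ and $r=\max_k r_k$. The least attainable squared error is

$$\mathrm{opt}:=\min_{U_1,\ldots,U_d}\|\mathcal A-(U_1U_1^T,\ldots,U_dU_d^T)\cdot\mathcal A\|_F^2,\tag{1.1}$$

where $U_k$ ranges over the $n_k\times r_k$ matrices with $U_k^TU_k=I$. An approximation has *factor* $\lambda$ if its multilinear rank is at most $(r_1,\ldots,r_d)$ and its squared error is at most $\lambda\cdot\mathrm{opt}$.

The truncated MLSVD of De Lathauwer, De Moor and Vandewalle [4] has factor $d$. Vannieuwenhoven, Vandebril and Meerbergen [17] established the same error bound for the cheaper ST-MLSVD. It is still the guarantee in use [11], and we know of no published polynomial-time algorithm with a better factor at general prescribed ranks. Fahrbach and Ghadiri [5] proved that $d$ is tight for both truncations and for the higher-order orthogonal iteration. They asked whether a smaller factor is attainable in time polynomial in $N$; see also [1, Problem 6.1].

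The factor $1+\varepsilon$ is available at a higher cost. For equal dimensions $n$ and equal ranks, the running time of Song, Woodruff and Zhong [14, Theorem L.2] at order three contains the term $2^{O(r^2/\varepsilon+r^3)}$. That of Mahankali, Woodruff and Zhang [13, Theorem 2] at order $d$ contains $n(dr/\varepsilon)^{O(d^2r^2\log d/\varepsilon)}$, which is superpolynomial in $N$ even if $n$ and $r$ are bounded.

Our main result, Theorem 6.2, states that for every fixed $\varepsilon>0$ the factor

$$\min\{d,\;1+\varepsilon\sqrt r\}$$

is attained, with probability at least $0.99$, in a number of operations polynomial in $N$. This answers the question of [5] for all ranks $r=O(d^2)$. For fixed $d$ and $r\to\infty$, it does not improve on $d$. More generally, Theorem 5.6 attains the factor $5K+2$ with the same probability, for any integer $K\ge800$. Its cost is of the order of one ST-MLSVD at twice the ranks, plus

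$$\prod_{k=1}^d(2r_k)^{O(1+r_k/K^2)}$$

operations.

The method gives each truncation some information about the later modes. Energy that those modes will discard anyway can be discarded now at no extra cost. This energy is described by a small matrix that depends on the unknown optimal factors. We guess that matrix at random. The central step is to show that, after a suitable averaging, the logarithm of the number of guesses required is proportional to the *trace* of the matrix, up to a logarithmic factor. A potential argument then shows that few modes need a guess.

Several ingredients come from elsewhere. The shrinkage of squared singular values, and the way its loss is charged, are adapted from Frequent Directions [7]. The potential argument follows the local ratio method [2]. Repeating a trial with a tiny success probability is also the strategy of [13]. The Gaussian shift is taken from the proof of the dual Sudakov inequality [10], and a related combination with matrix concentration is used for tensor decomposition in [12]. The averaging was suggested by the principle that quantum information shared among many parties is nearly classical [3].

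Section 2 collects the tools, and Section 3 reviews the ST-MLSVD. In Section 4, we bound the error of a truncation with arbitrary weights. The random weights are constructed and analyzed in Section 5. The main result is derived and compared with the ST-MLSVD in Section 6, and Section 7 concludes.

As for notation, calligraphic capitals denote tensors. A hat marks the ST-MLSVD, and a tilde marks the output of the new method. We write $\|\cdot\|_2$ for the spectral norm and $\preceq$ for the semidefinite order. Costs are counted in exact real arithmetic. As in [17], an SVD or symmetric eigendecomposition is a primitive of cubic cost. Elementary functions and uniform or Gaussian samples have unit cost.

## 2. Preliminaries

### 2.1. Multilinear multiplication

The tensor $(L_1,\ldots,L_d)\cdot\mathcal A$ results from multiplying every mode $k$ of $\mathcal A$ by $L_k$. The mode-$k$ unfolding is $\mathcal A_{(k)}$. A *contraction* is a matrix of spectral norm at most one.

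**Property 2.1 (Contractions).** *Let $L_k\in\mathbb R^{r_k\times n_k}$ be contractions. Let $\tilde U_k\in\mathbb R^{n_k\times r_k}$ have orthonormal columns whose span contains the row space of $L_k$. Then $\tilde{\mathcal A}:=(\tilde U_1\tilde U_1^T,\ldots,\tilde U_d\tilde U_d^T)\cdot\mathcal A$ satisfies*

$$\|\mathcal A-\tilde{\mathcal A}\|_F^2\le\|\mathcal A\|_F^2-\|(L_1,\ldots,L_d)\cdot\mathcal A\|_F^2.$$

*Proof.* Since $L_k=L_k\tilde U_k\tilde U_k^T$, we have $(L_1,\ldots,L_d)\cdot\mathcal A=(L_1,\ldots,L_d)\cdot\tilde{\mathcal A}$. The norm of this tensor is at most $\|\tilde{\mathcal A}\|_F$. Moreover, $\|\mathcal A-\tilde{\mathcal A}\|_F^2=\|\mathcal A\|_F^2-\|\tilde{\mathcal A}\|_F^2$. ∎

An operator on some factors of a tensor product is extended by the identity on the remaining factors. For an operator $F$ on $\mathbb R^q\otimes\mathbb B$, its *partial trace* over $\mathbb R^q$ is the following operator on $\mathbb B$:

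$$\operatorname{tr}_0F:=\sum_{a=1}^q(\mathbf e_a^T\otimes I)F(\mathbf e_a\otimes I).$$

The partial trace $\operatorname{tr}_{\mathbb B}F$ is defined likewise. Both preserve the semidefinite order.

### 2.2. Basic definitions and properties

For a symmetric matrix $Y$, let $\operatorname{tail}_s(Y)$ be the sum of its eigenvalues other than the $s$ algebraically largest.

**Property 2.2 (Ky Fan [6]).** *If $Y$ has size $q\ge s$, then $\operatorname{tail}_s(Y)$ is the minimum of $\operatorname{tr}(QY)$ over the orthogonal projectors $Q$ of rank $q-s$.*

Hence $\operatorname{tail}_s$ is monotone in the semidefinite order, and $\operatorname{tail}_s(Y+Y')\ge\operatorname{tail}_s(Y)+\operatorname{tail}_s(Y')$. For $Y\succeq0$, it depends only on the nonzero eigenvalues.

**Property 2.3 (Gaussian series [15, Theorem 1.5]).** *Let $B_i\in\mathbb R^{q\times q}$ satisfy $\sum_iB_iB_i^T\preceq\nu I$ and $\sum_iB_i^TB_i\preceq\nu I$. For independent standard Gaussian $\xi_i$ and $x\ge0$,*

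$$\Pr\Big(\Big\|\sum_i\xi_iB_i\Big\|_2\ge x\Big)\le2q\,e^{-x^2/(2\nu)}.$$

**Property 2.4 (Gaussian shift).** *If $\boldsymbol\xi$ is a standard Gaussian vector and $\mathsf B=-\mathsf B$ is measurable, then*

$$\Pr(\boldsymbol\xi\in\mathbf h+\mathsf B)\ge e^{-\|\mathbf h\|^2/2}\Pr(\boldsymbol\xi\in\mathsf B).$$

*Proof.* By a change of variables and symmetry, the left side equals $e^{-\|\mathbf h\|^2/2}\,\mathbb E[1_{\mathsf B}(\boldsymbol\xi)\cosh(\mathbf h^T\boldsymbol\xi)]$. ∎

**Property 2.5 (Frank–Wolfe method [9]).** *Let $\psi$ be convex with a $1$-Lipschitz gradient, and let $\mathsf C$ be compact and convex. After $t\ge1$ iterations, the Frank–Wolfe method finds a point of $\mathsf C$ whose value is at most $\min_{\mathsf C}\psi+2\operatorname{diam}(\mathsf C)^2/(t+2)$. An iteration requires one gradient and one linear minimization over $\mathsf C$.*

## 3. Sequentially truncated multilinear singular value decomposition

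The ST-MLSVD visits the modes in turn. In mode $k$, it compresses the current core onto the $r_k$ dominant left singular vectors of its mode-$k$ unfolding.

**Theorem 3.1 (Error bound [17, Theorem 5.5]).** *The ST-MLSVD $\hat{\mathcal A}$ satisfies*

$$\|\mathcal A-\hat{\mathcal A}\|_F^2\le\sum_{k=1}^d\operatorname{tail}_{r_k}\big(\mathcal A_{(k)}\mathcal A_{(k)}^T\big).$$

Each term is at most $\mathrm{opt}$ by the Eckart–Young theorem, which gives the factor $d$. Small ranks do not reduce this factor.

**Theorem 3.2 (Tightness [5, Theorem 1.3 and its proof]).** *For every $d\ge3$ and $\eta>0$, there is a symmetric $4\times\cdots\times4$ tensor with $\mathrm{opt}>0$ whose rank-$(3,\ldots,3)$ ST-MLSVD has squared error at least $\frac d{1+\eta}\,\mathrm{opt}$.*

A better factor therefore requires a different truncation rule.

## 4. Error of a weighted truncation

We add two parameters to each step. A *level* $q$ determines how far the singular values are shrunk, and a symmetric *weight* $G$ determines which directions are retained.

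> **Algorithm 1. A weighted sweep**
>
> Set $\mathcal S^0=\mathcal A$. For $k=1,\ldots,d$:
>
> 1. Compute the compact SVD $\mathcal S^{k-1}_{(k)}=U\Sigma V^T$, with singular values $\sigma_1\ge\cdots\ge\sigma_m>0$. Put $\sigma_{m+1}=0$.
> 2. If $m\le r_k$, let $L_k$ have $r_k$ orthonormal rows whose span contains the range of $U$.
> 3. Otherwise, choose an integer $r_k\le q\le m$ and a symmetric $G\in\mathbb R^{q\times q}$. Put
> $$D_q=\operatorname{diag}\Big(\sqrt{\sigma_i^2-\sigma_{q+1}^2}\Big)_{i=1}^q.$$
> Let $W\in\mathbb R^{q\times r_k}$ consist of orthonormal eigenvectors of $D_qGD_q$ for its $r_k$ algebraically largest eigenvalues. Set $L_k=W^TD_q\Sigma_q^{-1}U_q^T$.
> 4. Set $\mathcal S^k_{(k)}=L_k\mathcal S^{k-1}_{(k)}$.
>
> Return the tensor $\tilde{\mathcal A}$ of Property 2.1.

Here $U_q$ and $V_q$ are the first $q$ columns of $U$ and $V$, and $\Sigma_q$ is the leading $q\times q$ block of $\Sigma$. The choice $q=m$, $G=I$ reproduces the ST-MLSVD. Every $L_k$ is a contraction, so

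$$\|\mathcal A-\tilde{\mathcal A}\|_F^2\le\sum_{k=1}^d\ell_k,\qquad \ell_k:=\|\mathcal S^{k-1}\|_F^2-\|\mathcal S^k\|_F^2.\tag{4.1}$$

For the analysis only, fix a minimizer of (1.1). Let $P_j$ be its projector in mode $j$, and let $Q_j=I-P_j$. For a parameter $0<p\le1$, define the *potential*

$$\varphi_k:=\Big\langle\mathcal S^k,\Big(I-\prod_{j>k}(I-pQ_j)\Big)\mathcal S^k\Big\rangle_F.$$

It is well defined because the modes $j>k$ of $\mathcal S^k$ have not been altered. Since $P_j\preceq I-pQ_j\preceq I$ and the factors act on different modes,

$$\varphi_k\ge0,\qquad\varphi_0\le\mathrm{opt},\qquad\varphi_d=0.\tag{4.2}$$

Fix a step $k$. Write $X=\mathcal S^{k-1}_{(k)}$, and let $R$ be the matrix of $\prod_{j>k}(I-pQ_j)$ acting on the modes other than $k$. Then $0\preceq R\preceq I$, and

$$\begin{aligned}\varphi_{k-1}&=\operatorname{tr}\big(X(I-R)X^T\big)+p\operatorname{tr}\big(Q_kXRX^T\big),\\ \varphi_k&=\operatorname{tr}\big(L_kX(I-R)X^TL_k^T\big).\end{aligned}\tag{4.3}$$

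If $m\le r_k$, then $\ell_k=0$ and $\varphi_k\le\varphi_{k-1}$. Assume $m>r_k$ for the rest of this section. For $r_k\le q\le m$, put

$$H_q=V_q^T(I-R)V_q,\qquad g_q=\operatorname{tail}_{r_k}\big(D_q(I-H_q)D_q\big),\qquad f_q=\operatorname{tr}(D_qH_qD_q)+p\,g_q.$$

Note that $0\preceq H_q\preceq I$. This is the matrix that we shall guess. The first lemma shows that shrinking reduces its trace, at a loss that the potential pays for.

**Lemma 4.1 (Choice of the level).** *For every $\lambda>0$, there is a level $q$ with*

$$0\le\|X\|_F^2-\|D_q\|_F^2\le\lambda(\varphi_{k-1}-f_q)\tag{4.4}$$

*such that either $q=r_k$, or*

$$\lambda\operatorname{tr}H_q<q\quad\text{and}\quad\lambda p\,(q-r_k)<q.\tag{4.5}$$

*Proof.* We have $D_m=\Sigma$, so (4.3) and Property 2.2 give $\varphi_{k-1}\ge f_m$.

Let $r_k<j\le m$ and $\delta_j=\sigma_j^2-\sigma_{j+1}^2$. Then $D_j^2=(D_{j-1}\oplus0)^2+\delta_jI$, and $H_{j-1}$ is the leading block of $H_j$. Therefore,

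$$\|D_j\|_F^2-\|D_{j-1}\|_F^2=j\delta_j,\qquad \operatorname{tr}(D_jH_jD_j)-\operatorname{tr}(D_{j-1}H_{j-1}D_{j-1})=\delta_j\operatorname{tr}H_j.$$

Put $\Gamma=I-H_j$. For any diagonal $D$, the matrices $D\Gamma D$ and $\Gamma^{1/2}D^2\Gamma^{1/2}$ have the same eigenvalues. Superadditivity of the tail thus gives $g_j\ge g_{j-1}+\delta_j\operatorname{tail}_{r_k}(\Gamma)$. As $0\preceq\Gamma\preceq I$, the last tail is at least $\max\{0,\,j-\operatorname{tr}H_j-r_k\}$. Using $p\le1$, we find

$$f_j-f_{j-1}\ge\delta_j\max\{\operatorname{tr}H_j,\;p(j-r_k)\}.\tag{4.6}$$

Let $q$ be the largest level that equals $r_k$ or satisfies (4.5). For every $j>q$, the maximum in (4.6) is at least $j/\lambda$, so $j\delta_j\le\lambda(f_j-f_{j-1})$. Summing over $j>q$ proves (4.4). ∎

The remaining loss of the step is $\ell':=\|D_q\|_F^2-\|\mathcal S^k\|_F^2$. Put $\mu_q:=\operatorname{tail}_{r_k}(D_q^2)$.

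**Lemma 4.2 (Choice of the weight).** *Let $a=\operatorname{tr}\big((I-WW^T)D_qH_qD_q\big)$. Then $a\ge0$ and*

$$f_q-\varphi_k=a+p\,g_q.\tag{4.7}$$

*Furthermore, $\ell'\ge\mu_q$, with equality if $G=I$. If $0<\theta<1$ and*

$$(1-\theta)I-H_q\preceq G\preceq I-H_q,\tag{4.8}$$

*then $(1-\theta)\ell'\le a+g_q$.*

*Proof.* The new unfolding is $W^TD_qV_q^T$. Hence $\varphi_k=\operatorname{tr}(W^TD_qH_qD_qW)$, which gives (4.7). Also $\ell'=\operatorname{tr}((I-WW^T)D_q^2)$, so the claims about $\mu_q$ follow from Property 2.2. Under (4.8), the choice of $W$ and the monotonicity of the tail yield

$$(1-\theta)\ell'-a\le\operatorname{tr}\big((I-WW^T)D_qGD_q\big)=\operatorname{tail}_{r_k}(D_qGD_q)\le g_q.\qquad∎$$

## 5. Randomly weighted sequential truncation

By Lemma 4.2, it suffices to know $H_q$ up to a constant error in the spectral norm. For an arbitrary matrix between $0$ and $I$, a blind guess of that accuracy takes $e^{\Theta(q^2)}$ attempts. We show that $O\big((4q)^{288\operatorname{tr}H_q}\big)$ attempts suffice in expectation when $p=1/K$ for an integer $K\ge800$.

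### 5.1. An inequality for partial traces

**Theorem 5.1 (Operators sharing one factor).** *Let $\mathbb B_1,\ldots,\mathbb B_K$ be finite-dimensional Euclidean spaces, and let $\Omega\succeq0$ act on $\mathbb R^q$. Let $F_i$ act on $\mathbb R^q\otimes\mathbb B_i$, with $0\preceq F_i\preceq\Omega\otimes I$. Then, on $\mathbb R^q\otimes\mathbb B_1\otimes\cdots\otimes\mathbb B_K$,*

$$\sum_{i=1}^KF_i\preceq2\,\Omega+2\sum_{i=1}^K\operatorname{tr}_0F_i.$$

*Proof.* By continuity and a change of basis, assume $\Omega=\operatorname{diag}(\omega_1,\ldots,\omega_q)\succ0$. Put $T_i=\operatorname{tr}_0F_i$ and $\Lambda=\Omega+\sum_iT_i$. Factor $F_i=Z_i^TZ_i$, where $Z_i$ maps $\mathbb R^q\otimes\mathbb B_i$ into an auxiliary space $\mathbb D_i$. Write

$$Z_i=\sum_a\mathbf e_a^T\otimes Z_{i,a},\qquad Z_{i,a}:\mathbb B_i\to\mathbb D_i,\qquad\text{so that}\quad T_i=\sum_aZ_{i,a}^TZ_{i,a}.$$

For any matrix $Z$, the inequalities $Z^TZ\preceq2\Lambda$ and $Z\Lambda^{-1}Z^T\preceq2I$ are equivalent. Stacking the $Z_i$, we must therefore prove

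$$\sum_{i,j}\langle Z_i^T\mathbf x_i,\Lambda^{-1}Z_j^T\mathbf x_j\rangle\le2\sum_i\|\mathbf x_i\|^2\qquad\text{for all }\mathbf x_i\in\mathbb D_i\otimes\bigotimes_{l\ne i}\mathbb B_l.\tag{5.1}$$

We have $\Lambda^{-1}\preceq\Omega^{-1}$, and $F_i\preceq\Omega$ implies $Z_i\Omega^{-1}Z_i^T\preceq I$. The terms with $i=j$ thus contribute at most $\sum_i\|\mathbf x_i\|^2$.

For the other terms, use $\Lambda^{-1}=\int_0^\infty e^{-t\Lambda}\,dt$. Fix $t$, and put $E_l=e^{-tT_l}$. The summands of $\Lambda$ act on different factors, so $e^{-t\Lambda}=e^{-t\Omega}\otimes E_1\otimes\cdots\otimes E_K$. For $i\ne j$, let $E_{ij}=\prod_{l\ne i,j}E_l$. The maps $Z_{i,a}E_i$, $E_jZ_{j,a}^T$ and $E_{ij}$ act on different factors and can be interchanged. Consequently,

$$\langle Z_i^T\mathbf x_i,e^{-t\Lambda}Z_j^T\mathbf x_j\rangle=\sum_ae^{-t\omega_a}\big\langle Z_{j,a}E_jE_{ij}^{1/2}\mathbf x_i,\;Z_{i,a}E_iE_{ij}^{1/2}\mathbf x_j\big\rangle,$$

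where the inner products on the right are taken in $\mathbb D_i\otimes\mathbb D_j\otimes\bigotimes_{l\ne i,j}\mathbb B_l$.

Let $T_{-i}=\sum_{l\ne i}T_l$. Since $E_jT_jE_j\preceq T_jE_j$,

$$\sum_a\|Z_{j,a}E_jE_{ij}^{1/2}\mathbf x_i\|^2=\langle\mathbf x_i,E_jT_jE_jE_{ij}\mathbf x_i\rangle\le\langle\mathbf x_i,T_je^{-tT_{-i}}\mathbf x_i\rangle.$$

Now apply $\langle\mathbf u,\mathbf u'\rangle\le\frac12(\|\mathbf u\|^2+\|\mathbf u'\|^2)$ and $e^{-t\omega_a}\le1$, and sum over the ordered pairs $i\ne j$. This gives

$$\sum_{i\ne j}\langle Z_i^T\mathbf x_i,e^{-t\Lambda}Z_j^T\mathbf x_j\rangle\le\sum_i\langle\mathbf x_i,T_{-i}e^{-tT_{-i}}\mathbf x_i\rangle.$$

The integral $\int_0^\infty T_{-i}e^{-tT_{-i}}dt$ is the orthogonal projector onto the range of $T_{-i}$. Hence the terms with $i\ne j$ also contribute at most $\sum_i\|\mathbf x_i\|^2$, and (5.1) follows. ∎

### 5.2. Sampling the weight

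Fix a step $k$ and a level $q$. In this subsection, $V$ stands for $V_q$, and $p=1/K$ with $K\ge800$ an integer. For $J\subseteq\{k+1,\ldots,d\}$, put

$$\mathbb B_J=\bigotimes_{j\in J}\mathbb R^{n_j},\qquad w_J=p^{|J|}(1-p)^{d-k-|J|},\qquad M_J=I-\prod_{j\in J}P_j,$$

with $\mathbb B_\emptyset=\mathbb R$. The $w_J$ are positive and sum to one, and $M_J$ is an orthogonal projector on $\mathbb B_J$. Expanding $I-pQ_j=(1-p)I+pP_j$ gives

$$H_q=\sum_Jw_JV^TM_JV.\tag{5.2}$$

There are at most $2^d\le N$ subsets $J$.

For each $J$, expand $V=\sum_\alpha\mathbf b_{J,\alpha}\otimes V_{J,\alpha}$ in an orthonormal basis $\{\mathbf b_{J,\alpha}\}$ of $\mathbb B_J$. Every block $V_{J,\alpha}$ has $q$ columns, and $\sum_\alpha V_{J,\alpha}^TV_{J,\alpha}=I$. By one SVD, choose the basis so that the blocks are orthogonal in the Frobenius inner product. Put $s_{J,\alpha}=\|V_{J,\alpha}\|_F^2$, so that $\sum_\alpha s_{J,\alpha}=q$. Indices with $s_{J,\alpha}=0$ are omitted from the sums and stacks below.

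Let $\mathbf V$ be the vertical stack of all matrices $\sqrt{w_J}\,V_{J,\alpha}$. Then $\mathbf V^T\mathbf V=I$. For blocks $Y_{J,\alpha}$ of the same sizes, define $\mathbf Y$ in the same way.

**Lemma 5.2 (Splitting).** *In $N^{O(1)}$ operations, one can compute from $V$ and $K$ blocks $Y_{J,\alpha}$ such that $\|\mathbf V-\mathbf Y\|_2\le\frac1{17}$ and*

$$\sum_\alpha\frac{Y_{J,\alpha}Y_{J,\alpha}^T}{s_{J,\alpha}}\preceq2I\qquad\text{for every }J.\tag{5.3}$$

Condition (5.3) is a relaxed form of the reduction criterion of entanglement theory [8].

*Proof.* We first show that (5.3) can be met with $\|\mathbf V-\mathbf Y\|_2^2\le2/K$.

Let $X_J$ be the horizontal concatenation of the blocks $V_{J,\alpha}$, zero blocks included. Regard $C_J=X_J^TX_J$ as an operator on $\mathbb R^q\otimes\mathbb B_J$, and let $S_J=\operatorname{diag}(s_{J,\alpha})$ act on $\mathbb B_J$. Let $\mathbf v$ be $V$ viewed as a vector in the tensor product of $\mathbb R^q$ and the modes other than $k$. For symmetric $F$ on $\mathbb R^q\otimes\mathbb B_J$ and symmetric $\Omega$ on $\mathbb R^q$,

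$$\operatorname{tr}(FC_J)=\mathbf v^TF\mathbf v,\qquad\operatorname{tr}\big(F(I\otimes S_J)\big)=\mathbf v^T(\operatorname{tr}_0F)\mathbf v,\qquad\operatorname{tr}\Omega=\mathbf v^T\Omega\mathbf v.\tag{5.4}$$

The last identity uses $V^TV=I$.

Consider the semidefinite program

$$\min\Big\{t:\ \Delta_J\succeq0,\quad\Delta_J\succeq C_J-2I\otimes S_J,\quad\sum_Jw_J\operatorname{tr}_{\mathbb B_J}\Delta_J\preceq tI\Big\}.$$

With multipliers $w_JF_J$ and $\Omega$, its dual is

$$\max\Big\{\sum_Jw_J\operatorname{tr}\big(F_J(C_J-2I\otimes S_J)\big):\ \Omega\succeq0,\quad\operatorname{tr}\Omega=1,\quad0\preceq F_J\preceq\Omega\otimes I\Big\}.$$

Both programs are strictly feasible, so their optimal values agree and are attained [16].

To bound the dual, give each of the modes $k+1,\ldots,d$ one of $K$ colors, independently and uniformly. The color classes $J_1,\ldots,J_K$ are disjoint, and each has distribution $(w_J)$. By (5.4) and Theorem 5.1, the dual objective at any feasible point equals

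$$\frac1K\,\mathbb E\sum_{i=1}^K\mathbf v^T\big(F_{J_i}-2\operatorname{tr}_0F_{J_i}\big)\mathbf v\le\frac2K\,\mathbf v^T\Omega\mathbf v=\frac2K.$$

Hence there are matrices $\Delta_J$ that are primal feasible with $t=2/K$.

Since $X_J^TX_J\preceq2I\otimes S_J+\Delta_J$, there is a contraction $[\,O_J\ \ O_J'\,]$ with

$$X_J=O_J(2I\otimes S_J)^{1/2}+O_J'\Delta_J^{1/2}.$$

Indeed, $X^TX\preceq E^TE$ implies $X=(XE^+)E$ and $\|XE^+\|_2\le1$, and we take for $E$ the stack of the two square roots. Let the $Y_{J,\alpha}$ be the blocks of the first summand. They vanish where $s_{J,\alpha}=0$, and the left side of (5.3) is at most $2O_JO_J^T\preceq2I$. The Gram matrix of the second summand is at most $\Delta_J$. Taking partial traces and averaging gives

$$(\mathbf V-\mathbf Y)^T(\mathbf V-\mathbf Y)\preceq\sum_Jw_J\operatorname{tr}_{\mathbb B_J}\Delta_J\preceq\frac2KI\preceq\frac1{400}I.$$

We turn to the computation. Let $\mathsf C$ be the set of all $\mathbf Y$ satisfying (5.3). For each $J$, this constraint says that the horizontal concatenation of the $Y_{J,\alpha}/\sqrt{2s_{J,\alpha}}$ is a contraction. Thus $\mathsf C$ is compact and convex, contains zero, and admits linear minimization by one SVD per subset. On $\mathsf C$ we have $\|Y_{J,\alpha}\|_F^2\le2qs_{J,\alpha}$, whence $\|\mathbf Y\|_F^2\le2q^2$.

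Let $\psi(\mathbf Y)$ be half the squared Frobenius distance from $\mathbf V-\mathbf Y$ to the spectral norm ball of radius $\frac1{20}$. This function is convex. Its gradient is $1$-Lipschitz and is computed by one SVD. We have shown that $\min_{\mathsf C}\psi=0$. By Property 2.5, $O(q^2)$ iterations reduce the distance to at most $\frac1{120}$. Then $\|\mathbf V-\mathbf Y\|_2\le\frac1{20}+\frac1{120}<\frac1{17}$. ∎

With these blocks, define the linear map

$$\Phi(\boldsymbol\xi)=\sum_J\sum_{\alpha,\beta}\xi_{J,\alpha,\beta}\sqrt{\frac{w_J}{s_{J,\alpha}+s_{J,\beta}}}\;Y_{J,\alpha}^TY_{J,\beta}.$$

Our guess for $H_q$ is

$$\tilde H=\frac{\Phi(\boldsymbol\xi)+\Phi(\boldsymbol\xi)^T}{2\kappa},\qquad\kappa=\sqrt{288\ln(4q)},\tag{5.5}$$

where $\boldsymbol\xi$ is standard Gaussian. It is drawn in $N^{O(1)}$ operations, without knowledge of the optimal projectors.

**Theorem 5.3 (Probability of an accurate guess).** *If $p=1/K$ for an integer $K\ge800$, then*

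$$\Pr\Big(\|\tilde H-H_q\|_2\le\tfrac14\Big)\ge\tfrac12\,(4q)^{-288\operatorname{tr}H_q}.$$

*Proof.* Write $M_{J,\alpha\beta}=\mathbf b_{J,\alpha}^TM_J\mathbf b_{J,\beta}$. By (5.2), $H_q=\mathbf V^T\mathbf M\mathbf V$, where $\mathbf M$ is block diagonal with blocks $[M_{J,\alpha\beta}]\otimes I$. This matrix is a contraction. Hence the symmetric matrix $H'=\mathbf Y^T\mathbf M\mathbf Y$ satisfies

$$\|H'-H_q\|_2\le\tfrac1{17}\big(1+\tfrac{18}{17}\big)<\tfrac18.\tag{5.6}$$

Define $h_{J,\alpha,\beta}=\sqrt{w_J(s_{J,\alpha}+s_{J,\beta})}\,M_{J,\alpha\beta}$. Then $\Phi(\mathbf h)=H'$. As $M_J$ is an orthogonal projector, $\sum_\beta M_{J,\alpha\beta}^2\le M_{J,\alpha\alpha}$. Together with the orthogonality of the blocks of $V$, this gives

$$\|\mathbf h\|^2=2\sum_Jw_J\sum_{\alpha,\beta}s_{J,\alpha}M_{J,\alpha\beta}^2\le2\sum_Jw_J\sum_\alpha s_{J,\alpha}M_{J,\alpha\alpha}=2\operatorname{tr}H_q.\tag{5.7}$$

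Let $B_{J,\alpha,\beta}$ be the coefficient of $\xi_{J,\alpha,\beta}$ in $\Phi$. By (5.3),

$$\sum_{J,\alpha,\beta}B_{J,\alpha,\beta}B_{J,\alpha,\beta}^T\preceq\sum_Jw_J\sum_\alpha Y_{J,\alpha}^T\Big(\sum_\beta\frac{Y_{J,\beta}Y_{J,\beta}^T}{s_{J,\beta}}\Big)Y_{J,\alpha}\preceq2\,\mathbf Y^T\mathbf Y\preceq\tfrac94I,$$

where we used $2(18/17)^2<9/4$. Since $B_{J,\alpha,\beta}^T=B_{J,\beta,\alpha}$, the other sum in Property 2.3 is the same. That property, with $x=\kappa/8$, shows that the symmetric set $\mathsf B=\{\boldsymbol\xi:\|\Phi(\boldsymbol\xi)\|_2\le\kappa/8\}$ has probability at least $\frac12$.

By Property 2.4 and (5.7), the event $\boldsymbol\xi\in\kappa\mathbf h+\mathsf B$ has probability at least $\frac12e^{-\kappa^2\operatorname{tr}H_q}$. On this event $\|\Phi(\boldsymbol\xi)/\kappa-H'\|_2\le\frac18$, and therefore $\|\tilde H-H'\|_2\le\frac18$. Now use (5.6). ∎

### 5.3. Definition

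**Definition 5.4 (Randomly weighted sweep).** *Let $K\ge800$ be an integer. A randomly weighted sweep is Algorithm 1 with the following choices in line 3, made with fresh randomness in every step.*

1. *The level $q$ is uniform among the integers in $[r_k,\min\{m,4r_k/3\}]$.*
2. *With probability $\frac12$, the weight is $G=I$. Otherwise, $G=\frac34I-\tilde H$, with $\tilde H$ drawn according to (5.5).*

There are at most $r_k$ possible levels in step $k$. A sweep costs $N^{O(1)}$ operations, with an absolute exponent, and its output always has multilinear rank at most $(r_1,\ldots,r_d)$.

### 5.4. Approximation error

**Theorem 5.5 (Error of a randomly weighted sweep).** *For every tensor $\mathcal A$ and every integer $K\ge800$,*

$$\Pr\Big(\|\mathcal A-\tilde{\mathcal A}\|_F^2\le5K\cdot\mathrm{opt}\Big)\ge\prod_{k=1}^d(6r_k)^{-1-384\,r_k/K^2}.$$

*Proof.* If $\mathrm{opt}=0$, then $m\le r_k$ in every step, and the sweep is exact. Assume $\mathrm{opt}>0$. Take $p=1/K$, and put

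$$c_k=\frac{96\,r_k}K\ln(6r_k),\qquad c=\sum_kc_k,\qquad b_k=\frac{c_k}c\,\mathrm{opt},\qquad\gamma=\frac{4c}{K\cdot\mathrm{opt}}.$$

Given the history before step $k$, we define a number $\chi_k\in\{0,1\}$ and an event, called *success* of step $k$. Its conditional probability will be at least $e^{-\chi_kc_k}/(4r_k)$, and it will imply

$$\ell_k\le4K(\varphi_{k-1}-\varphi_k)+Kb_k,\qquad\gamma(\varphi_{k-1}-\varphi_k)\ge\chi_kc_k.\tag{5.8}$$

If $m\le r_k$, set $\chi_k=0$ and declare the step successful. Otherwise, let $q$ be the level of Lemma 4.1 for $\lambda=4K$. Either $q=r_k$, or (4.5) gives

$$q<\frac{4r_k}3,\qquad\operatorname{tr}H_q<\frac{r_k}{3K}.\tag{5.9}$$

In both cases, the sweep selects $q$ with probability at least $1/r_k$.

*Case 1: $\mu_q\le\max\{4g_q,Kb_k\}$.* Set $\chi_k=0$. Success means that the sweep selects $q$ and $G=I$, which has probability at least $1/(2r_k)$. By Lemma 4.2,

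$$\ell'=\mu_q\le4K\,pg_q+Kb_k\le4K(f_q-\varphi_k)+Kb_k.$$

Adding (4.4) gives the first inequality of (5.8). The second holds because $\varphi_{k-1}\ge f_q\ge\varphi_k$.

*Case 2: $\mu_q>\max\{4g_q,Kb_k\}$.* Set $\chi_k=1$. As $\mu_q>0$, we have $q>r_k$, so (5.9) holds. Success means that the sweep selects $q$ and the random weight, and that $\|\tilde H-H_q\|_2\le\frac14$. By Theorem 5.3 and (5.9), its probability is at least

$$\frac1{4r_k}(6r_k)^{-96r_k/K}=\frac{e^{-c_k}}{4r_k}.$$

On success, (4.8) holds with $\theta=\frac12$. Since $\ell'\ge\mu_q>4g_q$, Lemma 4.2 yields $\ell'/2\le a+\ell'/4$. Therefore,

$$f_q-\varphi_k\ge a\ge\frac{\ell'}4>\frac{Kb_k}4=\frac{c_k}\gamma.$$

Combined with (4.4), this proves both inequalities of (5.8).

If all steps succeed, then (4.1), (4.2) and (5.8) bound the squared error by $4K\varphi_0+K\cdot\mathrm{opt}\le5K\cdot\mathrm{opt}$.

It remains to bound the probability of this event. We claim that, given any history up to step $k$, all later steps succeed with probability at least

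$$e^{-\gamma\varphi_k}\prod_{j>k}(4r_j)^{-1}.$$

For $k=d$ this is trivial. Suppose it holds for $k$. Step $k$ succeeds with conditional probability at least $e^{-\chi_kc_k}/(4r_k)$. When it does, (5.8) gives $e^{-\gamma\varphi_k}\ge e^{\chi_kc_k}e^{-\gamma\varphi_{k-1}}$. Multiplying proves the claim for $k-1$.

Finally, take $k=0$ and note that $\gamma\varphi_0\le4c/K=\sum_k(384\,r_k/K^2)\ln(6r_k)$. ∎

The two powers of $K$ in the exponent have different sources. Shrinking makes each guess cheaper, by (5.9). The potential limits the number of guesses, by (5.8).

### 5.5. Computational cost

The repetitions can be confined to a small core. Put $r_k'=\min\{2r_k,n_k\}$, and let

$$T_{\mathrm{ST}}=\sum_{k=1}^dr_1'\cdots r_{k-1}'\,n_k^2\,n_{k+1}\cdots n_d.$$

Up to a constant, this is the operation count in [17, Property 5.3] for an ST-MLSVD of rank $(r_1',\ldots,r_d')$.

**Theorem 5.6 (Trade-off between cost and accuracy).** *For every integer $K\ge800$, the factor $5K+2$ is attained with probability at least $0.99$ in*

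$$O(T_{\mathrm{ST}})+\prod_{k=1}^d(2r_k)^{O(1+r_k/K^2)}$$

*operations. The implied constants are absolute.*

*Proof.* We start with a deterministic sweep that uses contractions $L_k'\in\mathbb R^{r_k'\times n_k}$, and analyze it with $p=1$.

If $m\le2r_k$, let $L_k'$ have orthonormal rows whose span contains the range of $U$. Nothing is lost, and the potential does not increase. If $m>2r_k$, take $q=2r_k$ and $L_k'=D_q\Sigma_q^{-1}U_q^T$. For $j>q$, (4.6) gives $j\delta_j\le2(f_j-f_{j-1})$. Moreover, $f_m\le\varphi_{k-1}$ and $\varphi_k=\operatorname{tr}(D_qH_qD_q)\le f_q$. In either case, the step loses at most $2(\varphi_{k-1}-\varphi_k)$.

Consequently, $\mathcal B=(L_1',\ldots,L_d')\cdot\mathcal A$ satisfies $\|\mathcal A\|_F^2-\|\mathcal B\|_F^2\le2\,\mathrm{opt}$. The least squared error for $\mathcal B$ at rank $(r_1,\ldots,r_d)$ is at most $\mathrm{opt}$. To see this, apply the $L_k'$ to a best approximation of $\mathcal A$.

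Let $\rho$ be the probability bound of Theorem 5.5. Run $\lceil5/\rho\rceil$ independent randomly weighted sweeps on $\mathcal B$, and keep the factor matrices $U_k'$ with the smallest error. With probability at least $1-e^{-5}>0.99$,

$$\|\mathcal B\|_F^2-\|(U_1'^T,\ldots,U_d'^T)\cdot\mathcal B\|_F^2\le5K\cdot\mathrm{opt}.$$

Property 2.1, applied to the contractions $U_k'^TL_k'$, now gives the factor $5K+2$.

The first sweep and the computation of the final core cost $O(T_{\mathrm{ST}})$. Forming the $k$th factor matrix costs $O(n_kr_k^2)=O(n_k^2+r_k^4)$. Each random sweep is polynomial in $\prod_k2r_k$, and $6r_k\le(2r_k)^3$. The stated count follows. ∎

The choice $K=\max\{800,\lceil\sqrt r\,\rceil\}$ gives the factor $O(\sqrt r)$, with an overhead polynomial in the size $\prod_k2r_k$ of the enlarged core. The choice $K=800$ gives the factor $4002$, independently of the order and the ranks, with overhead $\exp(O(\sum_kr_k\ln(2r_k)))$.

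## 6. Error with respect to the ST-MLSVD

The constant in front of $\sqrt r$ can be made arbitrarily small by increasing the degree of the polynomial. For large ranks, this follows from Theorem 5.5. For bounded ranks, blind guesses suffice.

**Lemma 6.1 (Bounded ranks).** *For all $\varepsilon>0$ and $r_0\ge1$, there is a number $\zeta=\zeta(\varepsilon,r_0)\in(0,1)$ with the following property. If $r\le r_0$, a randomized sweep of cost $N^{O(1)}$ attains the factor $1+\varepsilon$ with probability at least $\zeta^d$.*

*Proof.* Take $p=1$, $\lambda=1+\varepsilon$, $\theta=\varepsilon/(1+\varepsilon)$ and $\bar q=r_0/\theta$. In line 3 of Algorithm 1, draw $q$ uniformly among the integers in $[r_k,\min\{m,\bar q\}]$. Draw the entries of $G$ on and above the diagonal independently and uniformly from $[-2,2]$.

By (4.5), the level of Lemma 4.1 is at most $\bar q$. It is therefore selected with probability at least $1/\bar q$. The entries of $G^\star=(1-\theta/2)I-H_q$ lie in $[-1,1]$. With probability at least $(\theta/(4\bar q))^{\bar q^2}$, every entry of $G$ is within $\theta/(2q)$ of the corresponding entry of $G^\star$. Then $\|G-G^\star\|_2\le\theta/2$, which is (4.8).

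When both events occur, Lemma 4.2 gives $\ell'\le\lambda(f_q-\varphi_k)$. Adding (4.4) gives $\ell_k\le\lambda(\varphi_{k-1}-\varphi_k)$. This inequality always holds if $m\le r_k$. In view of (4.1) and (4.2), we may take $\zeta=\bar q^{-1}(\theta/(4\bar q))^{\bar q^2}$. ∎

**Theorem 6.2 (Main result).** *For every $\varepsilon>0$, there are a constant $C_\varepsilon$ and a randomized algorithm with the following properties. Given a real tensor $\mathcal A$ with $N$ entries, of any order $d$, and a rank $(r_1,\ldots,r_d)$, the algorithm performs $O(N^{C_\varepsilon})$ operations in exact arithmetic. Its output $\tilde{\mathcal A}$ has multilinear rank at most $(r_1,\ldots,r_d)$ and is never less accurate than the ST-MLSVD. With probability at least $0.99$,*

$$\|\mathcal A-\tilde{\mathcal A}\|_F^2\le\min\Big\{\sum_{k=1}^d\operatorname{tail}_{r_k}\big(\mathcal A_{(k)}\mathcal A_{(k)}^T\big),\ \ (1+\varepsilon\sqrt r)\,\mathrm{opt}\Big\}\le\min\{d,\,1+\varepsilon\sqrt r\}\cdot\mathrm{opt},$$

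*where $r=\max_kr_k$.*

*Proof.* Suppose first that $\varepsilon\sqrt r\ge4000$, and let $K=\lfloor\varepsilon\sqrt r/5\rfloor$. Then $K\ge800$ and $K\ge\varepsilon\sqrt r/6$. Since $2^d\le N$, we have $\prod_k6r_k\le6^dN\le N^4$. By Theorem 5.5, one sweep attains the factor $5K\le\varepsilon\sqrt r$ with probability at least $N^{-4(1+13824/\varepsilon^2)}$.

Otherwise, $r\le r_0:=(4000/\varepsilon)^2$. The sweep of Lemma 6.1 then attains the factor $1+\varepsilon\le1+\varepsilon\sqrt r$ with probability at least $\zeta^d\ge N^{-\log_2(1/\zeta)}$.

In both cases, the probability is at least $N^{-C}$ for a constant $C$ that depends only on $\varepsilon$. Run $\lceil5N^C\rceil$ independent sweeps and one ST-MLSVD, and return the most accurate result. The probability that all sweeps fail is at most $e^{-5}<0.01$. Theorem 3.1 supplies the other term of the minimum. ∎

**Corollary 6.3 (Ranks at most quadratic in the order).** *Fix $C,\eta>0$. For all tensors and all ranks with $r\le Cd^2$, the factor $1+\eta d$ is attained with probability at least $0.99$ in a number of operations polynomial in $N$.*

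*Proof.* Apply Theorem 6.2 with $\varepsilon=\eta/\sqrt C$. ∎

For $\eta<\frac12$, this factor is smaller than $d$ at every order $d\ge2$. As an example, when $r=O(d)$ the guarantee for the unsquared Frobenius error improves from $\sqrt d$ to $O(d^{1/4})$ times the optimum.

## 7. Conclusions

Random weights reduce the squared error factor of the sequential truncation from $d$ to $\min\{d,1+\varepsilon\sqrt r\}$. The result holds with probability at least $0.99$, at the prescribed ranks and, for fixed $\varepsilon$, at a cost polynomial in the number of entries. It rests on the fact that the averaged influence of the later modes can be guessed with a probability governed by its trace.

The method as analyzed is not a practical substitute for the ST-MLSVD. Its constants are large, we have not studied rounding errors, and its cost need not be polynomial in the size of a sparse or factored input. We do not know whether the exponent $\frac12$ is optimal, or whether the algorithm can be derandomized.
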